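\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newcommand{\ext}{\mathrm{ext}}
\newcommand{\para}[1]{\smallskip\noindent{\sl #1.}}

\title{Token Forwarding by Local Broadcast in Dynamic Networks\\
Takes Superlinear Time, Even Offline}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In $k$-gossip, $k\le n$ tokens must reach all $n$ nodes of a network. We consider networks that change over time but are connected in every round, and algorithms in which each node broadcasts one unaltered token per round to its neighbors. Dutta, Pandurangan, Rajaraman, and Sun gave a schedule of length $O(n\sqrt{k\log n})$ for the offline problem, where all changes are known in advance. They asked for tight offline bounds, and for the complexity of randomized online algorithms against a weak adversary. To our knowledge, no lower bound above the trivial $\Omega(n+k)$ was known for general algorithms in either setting.

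We rule out linear time in both, for every initial distribution in which each token starts at one node. Our main result is that offline schedules need $(1-o(1))\,k\log\log n$ rounds in the worst case. On $\tau$-interval connected networks with $\tau=o(n)$ they need $(1-o(1))\,k\log\log(n/\tau)$ rounds. It follows that token forwarding solves $n$-gossip in linear time if and only if $\tau=\Omega(n)$. Against a weak adversary, we show that every randomized algorithm, even a centralized one, needs $\Omega(k\log k)$ rounds.

Both proofs use the bandwidth limit at only one node. In the relaxation where all other nodes have unlimited bandwidth, we give matching centralized algorithms for $k=n$: the complexity there is $(1\pm o(1))\,n\log\log n$ offline and $\Theta(n\log n)$ online.
\end{abstract}

\section{Introduction}

On a static connected network, pipelining delivers $k$ tokens to all $n$ nodes in $O(n+k)$ rounds~\cite{Top}. Kuhn, Lynch, and Oshman~\cite{KLO} studied this task, called $k$-gossip, when the links may change in every round, subject only to each round's graph being connected. Communication in their model is by local broadcast: a node sends the same message to all of its current neighbors. Network coding still finishes in $O(n+k)$ rounds, if the cost of sending the coding coefficients is ignored~\cite{Hae}. It is natural to ask when the same is possible for \emph{token-forwarding} algorithms, which only store, copy, and relay tokens.

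Dutta, Pandurangan, Rajaraman, and Sun~\cite{DPRS} showed that it is far from possible against a \emph{strong} adversary, which sees the messages of a round before choosing that round's links. Such an adversary forces $\Omega(nk/\log n)$ rounds. They also showed that $O(n\sqrt{k\log n})$ rounds suffice \emph{offline}, when the scheduler knows the whole sequence of graphs. Their paper ends with two questions. One asks for tight offline bounds. The other concerns randomized algorithms against a \emph{weak} adversary, which sees only the past.

Their results leave room for a linear offline schedule. They reduce scheduling to packing Steiner trees in a time-expanded graph, and they show that $n+k$ rounds give a flow of value $k$ to any one node. So no cut in that graph can certify a superlinear lower bound. Nor can the network hold back a token for long: a token that is broadcast continually by all its holders reaches everyone in $n-1$ rounds.

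\subsection{Our results}

We show that the offline bound of~\cite{DPRS} cannot be improved to $O(n+k)$. All our lower bounds are for local broadcast, with $k\le n$ and each token starting at exactly one node. Logarithms are to base $2$.

\begin{itemize}
\item There are dynamic networks on which every offline token-forwarding schedule needs $(1-o(1))\,k\log\log n$ rounds (Theorem~\ref{thm:offline}). This holds even when every graph is a tree of depth at most two (Theorem~\ref{thm:shallow}).
\item For $\tau=o(n)$, the bound is $(1-o(1))\,k\log\log(n/\tau)$ on networks in which every $\tau$ consecutive graphs share a connected spanning subgraph. Together with an algorithm of~\cite{KLO}, this shows that token forwarding solves $n$-gossip on all such networks in $O(n)$ rounds exactly when $\tau=\Omega(n)$ (Corollary~\ref{cor:interval}).
\end{itemize}

An offline lower bound applies to every online algorithm, including randomized algorithms facing an oblivious adversary. It also separates the worst-case complexity of token forwarding from that of network coding offline, where the coefficients are part of the schedule and need not be sent. An adversary that watches the past can force more.

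\begin{itemize}
\item A weak adversary forces at least $\frac18k\log k$ rounds in every execution of every online token-forwarding algorithm, even one that is centralized, randomized, and shown each graph before it chooses that round's messages (Theorem~\ref{thm:weak}).
\end{itemize}

Both arguments count the broadcasts of a single node. They remain valid if every other node may send all its tokens in every round. We call this the \emph{single-bottleneck relaxation}, and we determine its complexity for $k=n$.

\begin{itemize}
\item In the relaxation, $k\log\log n+O(n)$ rounds suffice offline (Theorem~\ref{thm:offalg}). A centralized online algorithm needs only $O(n\log k)$ rounds for $k\ge2$, even against a strong adversary (Theorem~\ref{thm:onalg}). For $k=n$ both of our lower bounds are therefore tight in the relaxation, the offline one including its leading constant.
\end{itemize}

We do not prove matching upper bounds when every node is limited to one token per round.

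\subsection{Related work}

Earlier superlinear lower bounds for general token-forwarding algorithms use an adversary that knows the current round's messages. Kuhn, Lynch, and Oshman~\cite{KLO} proved $\Omega(n\log k)$ for deterministic algorithms, which was followed by the $\Omega(nk/\log n)$ bound of~\cite{DPRS,DPRSV}. Haeupler and Kuhn~\cite{HK} extended the latter in several directions. For $\tau$-interval connected networks they obtained $\Omega(n+nk/(\tau^2\log n))$. When $k=n$, this is superlinear only for $\tau=o(\sqrt{n/\log n})$. Our bound is superlinear for every $\tau=o(n)$, and needs no adaptivity.

Against weaker adversaries, the lower bounds we know of restrict the algorithm. These include the bound of~\cite{KLO} for knowledge-based algorithms and two bounds of Augustine, Avin, Liaee, Pandurangan, and Rajaraman~\cite{AALPR}. The latter are $\tilde\Omega(n^{3/2})$ for the algorithm \textsc{Rand-Diff}, and $\tilde\Omega(n^{4/3})$ for symmetric knowledge-based algorithms against an oblivious adversary that may also insert tokens.

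The best published offline upper bound for local broadcast that we know of remains that of~\cite{DPRS}. In the \emph{multiport} model, where a node may send different tokens to different neighbors, $O((n+k)\log^2n)$ rounds suffice offline~\cite{DPRSV}. Our lower bounds do not apply to that model.

Kempe, Kleinberg, and Kumar~\cite{KKK} showed that high connectivity from a root does not guarantee two disjoint time-respecting spanning arborescences; see also~\cite{CS}. Their networks need not be connected in every round. The idea of forcing a source to send each token many times, by providing a receiver that misses any small set of its transmissions, underlies the known gaps between coding and routing in static directed networks~\cite{SET}. Our task is to provide these receivers in a network that is always connected and has far fewer nodes than rounds.

Our online adversary and our depth-two networks use the familiar device of moving a newly informed node away from the uninformed ones, as in~\cite{KLO,AALPR}. Our algorithms grow reachability sets one node per round, as does the minimum-cut argument of~\cite{DPRS}. Related covering questions, without bandwidth limits, are studied in~\cite{EHS}.

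\section{Model and problem statement}

\para{Dynamic networks} A dynamic network is a sequence $G_1,G_2,\ldots$ of connected undirected graphs on a set $V$ of $n\ge2$ nodes. It is \emph{$\tau$-interval connected} if, for every $t$, the edges common to $G_t,\ldots,G_{t+\tau-1}$ form a connected graph on $V$.

\para{The $k$-gossip problem} Each of $k$ tokens, $1\le k\le n$, is initially held by at least one node. The problem is solved once all nodes hold all tokens. A \emph{singleton distribution} places each token at exactly one node; a node may have several tokens.

\para{Token-forwarding algorithms} In round $t$, each node broadcasts at most one of the tokens it held at the start of the round, and all its neighbors in $G_t$ receive that token. Nodes keep what they receive and acquire tokens in no other way. Computation and control information are free.

\para{Offline and online models} An offline schedule may depend on the entire sequence of graphs. An online algorithm does not know future graphs. A \emph{weak} adversary chooses $G_t$ knowing the execution up to the end of round $t-1$. A \emph{strong} adversary also knows the broadcasts of round $t$. A \emph{centralized} algorithm always knows which nodes hold which tokens.

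\para{The single-bottleneck relaxation} Here one node $s$ broadcasts at most one token per round, while every other node broadcasts all the tokens it holds in every round. A lower bound in the relaxation, for any choice of $s$, is also a lower bound in the standard model.

\section{Lower bound for offline token-forwarding algorithms}
\label{sec:offline}

We build a network in which a node $s$ must broadcast a token more than $h$ times if the token is to reach everyone within $T$ rounds. The idea is as follows. Attach a path of $\ell$ nodes to $s$, and hang $T/\ell$ subnetworks from its far end. Every $\ell$ rounds, detach one subnetwork and attach it directly to $s$. Whenever $s$ first broadcasts a token, the next subnetwork to move leaves the path before the token arrives. That subnetwork is built in the same way, so the argument repeats inside it.

One path serves all $T/\ell$ subnetworks. The size of an $h$-level network thus satisfies $n_h\approx\ell+(T/\ell)n_{h-1}$, which is $2\sqrt{Tn_{h-1}}$ for the best $\ell$. This stays far below $T$ for nearly $\log\log T$ levels. We now give the details, including the padding needed for $\tau$-interval connectivity.

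\smallskip\noindent{\em Network:} Fix integers $h,T,\tau\ge1$ and $q\ge2$. For $0\le d<h$ let
\[
m_d=q^{2^d},\qquad \ell_d=\lceil T/m_d\rceil,
\]
and let $\ell_h=0$. A \emph{label} of length $d\le h$ is a sequence $(a_0,\ldots,a_{d-1})$ with $a_i\in\{1,\ldots,m_i\}$. There are $q^{2^d-1}$ labels of length $d$. If $\alpha$ has length $d<h$, its \emph{children} are the labels $\alpha a$ with $1\le a\le m_d$. Each label has a \emph{release round}:
\[
\rho(\emptyset)=1,\qquad \rho(\alpha a)=a\ell_d+1\quad\text{for $\alpha$ of length $d$}.
\]

For each label $\alpha$ of length $d$, take a path $P_\alpha$ with $\ell_d+2\tau-1$ nodes, and call its $\tau$th node its \emph{entry}. The paths are disjoint. Let $Q$ be the set of all their nodes, and let $s$ be a node outside $Q$. The graph $G_t$ has the following edges.
\begin{enumerate}
\item All edges of all the paths.
\item For each label $\alpha$ with $t\ge\rho(\alpha)$, an edge from $s$ to the entry of $P_\alpha$.
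\item For each nonempty label $\alpha$ with $t\le\rho(\alpha)+\tau-2$, an edge from the first node of $P_\alpha$ to the last node of its parent's path. We call this edge the \emph{link} of $\alpha$.
\item An edge from $s$ to every node outside $Q\cup\{s\}$.
\end{enumerate}

\begin{lemma}
\label{lem:size}
The network is $\tau$-interval connected, and every $G_t$ is a tree if $\tau=1$. It undergoes at most $4q^{2^h-1}$ edge insertions and deletions in total, and
\[
|Q|\le \frac{hT}{q}+4\tau q^{2^h-1}.
\]
\end{lemma}

\begin{proof}
Consider rounds $t,\ldots,t+\tau-1$ and a label $\alpha$. If $t\ge\rho(\alpha)$, then $P_\alpha$ is joined to $s$ in all these rounds. Otherwise $\alpha$ is nonempty and $t+\tau-1\le\rho(\alpha)+\tau-2$, so its link is present in all of them. By induction on the length of $\alpha$, the common edges connect every path to $s$. If $\tau=1$, each label contributes exactly one edge of type 2 or 3 to each graph, so the graphs are trees.

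There are at most $2q^{2^h-1}$ labels, and each accounts for at most one insertion and one deletion. A label of length $d<h$ has at most $T/m_d+2\tau$ nodes on its path, and a label of length $h$ has fewer than $2\tau$. Since $q^{2^d-1}\cdot T/m_d=T/q$, summing over the labels gives the bound on $|Q|$.
\end{proof}

Next we locate the part of the network that a given set of broadcasts will miss.

\begin{lemma}
\label{lem:chain}
Let $Z\subseteq\{1,\ldots,T\}$ with $|Z|\le h$. There are labels $\alpha_0=\emptyset,\alpha_1,\ldots,\alpha_e$, each a child of the previous one, with the following properties. No element of $Z$ is at least $\rho(\alpha_e)$. For $d<e$, the number $z_d=\min\{z\in Z:z\ge\rho(\alpha_d)\}$ exists, and
\begin{equation}
\label{eq:chain}
z_d<\rho(\alpha_{d+1})=\lceil z_d/\ell_d\rceil\,\ell_d+1\le z_d+\ell_d .
\end{equation}
\end{lemma}

\begin{proof}
Suppose $\alpha_0,\ldots,\alpha_d$ have been chosen. If no element of $Z$ is at least $\rho(\alpha_d)$, stop with $e=d$. Otherwise $z_0<\cdots<z_d$ are distinct elements of $Z$, so $d<h$. Let $a=\lceil z_d/\ell_d\rceil$. Since $z_d\le T\le m_d\ell_d$, we have $1\le a\le m_d$. The child $\alpha_{d+1}=\alpha_da$ satisfies~\eqref{eq:chain}.
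\end{proof}

\begin{lemma}
\label{lem:miss}
Suppose that no node of $Q$ initially holds a certain token, and that $s$ broadcasts it in at most $h$ of the first $T$ rounds. Then, whatever the other nodes broadcast, some node of $Q$ lacks the token after round $T$.
\end{lemma}

\begin{proof}
Let $Z$ be the set of those rounds, and apply Lemma~\ref{lem:chain}. Suppose that the entry $v$ of $P_{\alpha_e}$ holds the token after round $T$. Trace the token back from $v$, always moving to a node from which it was first received, until the trace leaves $Q$. It can leave only through $s$. We obtain distinct nodes $v_1,\ldots,v_p=v$ of $Q$ and rounds $t_1<\cdots<t_p\le T$, where $v_1$ received the token from $s$ in round $t_1$, and $v_j$ received it from $v_{j-1}$ in round $t_j$ for $j>1$. In particular, $v_1$ is the entry of some $P_\gamma$, with $t_1\in Z$ and $t_1\ge\rho(\gamma)$.

The paths and all the links together form a tree on $Q$, and $v_1,\ldots,v_p$ is a simple path in this tree. Its $j$th edge is used no earlier than round $t_1+j$. If it contained the link of $\gamma$, that link would be its $\tau$th edge and would be used in round $\rho(\gamma)+\tau$ or later, when it is no longer present. The path therefore stays within $P_\gamma$ and the paths of its descendants. Hence $\gamma=\alpha_d$ for some $d\le e$.

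Since $t_1\in Z$ and $t_1\ge\rho(\alpha_d)$, we have $d<e$ and $t_1\ge z_d$. To reach $v$, the path takes $\ell_d+\tau-1$ edges to the last node of $P_{\alpha_d}$ and then takes the link of $\alpha_{d+1}$. By~\eqref{eq:chain}, it uses this link no earlier than round
\[
z_d+\ell_d+\tau\ge\rho(\alpha_{d+1})+\tau .
\]
That link too is no longer present, a contradiction.
\end{proof}

\begin{theorem}
\label{thm:offline}
Let $h\ge2$ and $\tau\ge1$ be integers with $(2h^3)^{2^h}\le n/\tau$. For every singleton distribution of $k\le n$ tokens, there is a $\tau$-interval connected network on which every token-forwarding schedule takes more than $(h-1)k$ rounds. This holds even in the single-bottleneck relaxation, for a suitable node $s$. The network undergoes at most $(2h^3)^{2^h}$ edge changes in total, and its graphs are trees if $\tau=1$.

In particular, $(1-o(1))\,k\log\log(n/\tau)$ rounds are needed in the worst case as $n/\tau\to\infty$.
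\end{theorem}

\begin{proof}
Take $T=(h-1)k$ and $q=2h^3$. By Lemma~\ref{lem:size} and the hypothesis $\tau q^{2^h}\le n$,
\[
|Q|\le\frac{h^2n}{2h^3}+\frac{4n}{2h^3}\le\frac nh .
\]
Build the paths on the $|Q|$ nodes that initially hold the fewest tokens, and let $s$ be any other node. At most $k/h$ tokens start in $Q$. If a schedule finishes within $T$ rounds, then by Lemma~\ref{lem:miss} node $s$ broadcasts each remaining token at least $h+1$ times. It therefore makes at least
\begin{equation}
\label{eq:count}
(h+1)(1-1/h)\,k>(h-1)k=T
\end{equation}
broadcasts in $T$ rounds, which is impossible.

The properties of the network follow from Lemma~\ref{lem:size}, since $q\ge4$. Finally, the hypothesis on $h$ is equivalent to $h+\log\log(2h^3)\le\log\log(n/\tau)$, so the largest admissible $h$ is $(1-o(1))\log\log(n/\tau)$.
\end{proof}

A static path with a token at one end requires $n-1$ rounds. The offline worst case is therefore $\Omega(n+k\log\log n)$.

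Cutting tokens into pieces does not help, because Lemma~\ref{lem:miss} applies to each piece. If $s$ may broadcast pieces amounting to $b\ge1$ tokens per round, then~\eqref{eq:count} shows that more than $(h-1)k/b$ rounds are needed. For the same reason, the bound of Theorem~\ref{thm:offline} holds for fractional packings of Steiner trees in the evolution graph of~\cite{DPRS}: every tree for a token starting outside $Q$ uses at least $h+1$ of the $T$ unit-capacity selection edges of $s$.

\begin{corollary}
\label{cor:interval}
Let $\tau=\tau(n)$. Token forwarding solves $n$-gossip in $O(n)$ rounds on all $\tau$-interval connected networks if and only if $\tau=\Omega(n)$. This is true both offline and online.
\end{corollary}

\begin{proof}
Kuhn, Lynch, and Oshman~\cite{KLO} give a deterministic online token-forwarding algorithm that takes $O(n+nk/\tau)$ rounds on such networks. This is $O(n)$ if $\tau=\Omega(n)$. Otherwise $n/\tau$ is unbounded, and Theorem~\ref{thm:offline} applies with $k=n$ and arbitrarily large $h$.
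\end{proof}

The graphs above contain long paths but change rarely. If changes may be frequent, the long paths are unnecessary.

\begin{theorem}
\label{thm:shallow}
Let $h\ge2$ and $(2h^3)^{2^h}\le n$. For every singleton distribution of $k\le n$ tokens, there is a sequence of trees of depth at most two, with a common root $s$, on which every token-forwarding schedule takes more than $(h-1)k$ rounds.
\end{theorem}

\begin{proof}
Keep the labels and release rounds. Replace the path of a label $\alpha$ of length $d$ by an ordered set $Q_\alpha$ of $\ell_d$ nodes, or of one node if $d=h$. This uses no more nodes than the construction for $\tau=1$. Call $\alpha$ \emph{open} in round $t$ if $t\ge\rho(\beta)$ for every prefix $\beta$ of $\alpha$, including $\alpha$ itself. The nodes of $Q_\alpha$ are attached in round $t$ as follows.
\begin{itemize}
\item If $\alpha$ is open and $d<h$, let $j\in\{1,\ldots,\ell_d\}$ be congruent to $t$ modulo $\ell_d$. The first $j$ nodes of $Q_\alpha$ are children of $s$. The $j$th node is the \emph{gate} of $\alpha$, and the later nodes are children of the gate.
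\item If $\alpha$ is open and $d=h$, its node is a child of $s$.
\item If $\alpha$ is not open, its nodes are children of the gate of its longest open prefix.
\end{itemize}
All remaining nodes are children of $s$. It suffices to prove Lemma~\ref{lem:miss} for this network, since the counting in Theorem~\ref{thm:offline} then applies unchanged.

Take the labels of Lemma~\ref{lem:chain}. Their release rounds increase, so $\alpha_d$ opens exactly in round $\rho(\alpha_d)$. Let $R_d$ be the union of the sets $Q_\beta$ over all $\beta$ having $\alpha_d$ as a prefix. From round $\rho(\alpha_d)$ on, the only outside neighbor of $R_d$ is $s$. We claim that no node of $R_d$ holds the token at the start of round $\rho(\alpha_d)$.

This is true for $d=0$. If it is true for $d<e$, then $R_d$ still lacks the token at the start of round $z_d$. During rounds $z_d,\ldots,\rho(\alpha_{d+1})-1$, the gate of $\alpha_d$ advances one place per round without wrapping around. In each of these rounds, the later nodes of $Q_{\alpha_d}$ and all nodes of $R_{d+1}$ are adjacent only to the gate. Inductively, the gate lacks the token at the start of the round, so these nodes still lack it at the end. This proves the claim for $d+1$.

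Since $Z$ has no element that is at least $\rho(\alpha_e)$, the set $R_e$ lacks the token after round $T$.
\end{proof}

\section{Lower bound against a weak adversary}
\label{sec:weak}

An offline network has to prepare for every time at which a token might be sent. A weak adversary sees which token was sent, one round late, and can regroup the nodes accordingly. It will keep a set of nodes ignorant of a set of tokens, giving up one node whenever $s$ broadcasts one of those tokens. Even after half the nodes have been given up, there are many tokens that none of them has seen, so those nodes can be used again.

\smallskip\noindent{\em Adversary:} The adversary fixes a node $s$ and maintains a collection of \emph{groups}. A group is a pair $(P,K)$, where $P\subseteq V\setminus\{s\}$, $K$ is a set of tokens, and $|P|=|K|$ is a power of two, called the \emph{size} of the group. Different groups have disjoint node sets and disjoint token sets. A group also has a set $U\subseteq P$ of \emph{used} nodes and a set $S\subseteq K$ of \emph{sent} tokens, both empty when the group is created.

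In each round, for each group, the adversary arranges $P\setminus U$ in a path and joins one end, the \emph{gate}, to $s$. If $U$ is nonempty, it is arranged in a separate path with one end joined to $s$. Nodes in no group are leaves attached to $s$. Thus $G_t$ is a tree determined by the past.

Suppose that $s$ then broadcasts a token $i$ belonging to a group $(P,K)$. We say that this group is \emph{hit}. After the round, the adversary updates it as follows.
\begin{enumerate}
\item If the group has size one, delete it.
\item Otherwise add the gate to $U$ and add $i$ to $S$. If now $|U|=|P|/2$, choose $K'\subseteq K\setminus S$ with $|K'|=|K|/2$, and replace the group by the two groups
\[
(U,\,K')\qquad\text{and}\qquad(P\setminus U,\,K\setminus K').
\]
\end{enumerate}
The set $K'$ exists because $|S|\le|U|$ at all times. Call a group \emph{valid} if no node of $P\setminus U$ holds a token of $K$, and no node of $U$ holds a token of $K\setminus S$.

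\begin{lemma}
\label{lem:valid}
If all groups are valid at the start of a round, then all groups are valid after that round's update, whatever the nodes other than $s$ broadcast.
\end{lemma}

\begin{proof}
Fix a group. The only outside neighbor of $P\setminus U$ is $s$, and the same is true of $U$. If the group is not hit, no token of $K$ enters either set, and the group stays valid.

Suppose it is hit by token $i$. No node of $P\setminus U$ held a token of $K$ at the start of the round. So the gate is the only node of $P\setminus U$ to acquire such a token, and it acquires only $i$. Likewise, $i$ is the only token that enters $U$. Adding the gate to $U$ and $i$ to $S$ restores validity. If the group then splits, $U$ holds no token of $K'$ and $P\setminus U$ holds no token of $K$, so both new groups are valid.
\end{proof}

\begin{theorem}
\label{thm:weak}
For every singleton distribution of $k$ tokens, $2\le k\le n$, a deterministic weak adversary forces every execution of every token-forwarding algorithm to take at least $\frac18k\log k$ rounds. This holds even if the algorithm is centralized and randomized and sees $G_t$ before choosing the broadcasts of round $t$. It also holds in the single-bottleneck relaxation, for a suitable node $s$.
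\end{theorem}

\begin{proof}
Let $m$ be the power of two with $k/4<m\le k/2$. Let $P$ consist of the $m$ nodes holding the fewest tokens. They hold at most $km/n\le k/2$ tokens, so there is a set $K$ of $m$ tokens that none of them holds. Choose $s\notin P$ and start with the single valid group $(P,K)$.

By Lemma~\ref{lem:valid}, all groups remain valid. Since $P\setminus U$ is nonempty in every group, gossip is unfinished as long as any group exists. A group of size $2^j\ge2$ splits after exactly $2^{j-1}$ hits, and a group of size one is deleted after one hit. Before all groups disappear, $m/2^j$ groups of size $2^j$ must be created and removed for each $j=0,\ldots,\log m$. The token sets of coexisting groups are disjoint, so there is at most one hit per round. The number of rounds is therefore at least
\[
m+\sum_{j=1}^{\log m}\frac{m}{2^j}\,2^{j-1}=\frac m2\log(4m)\ge\frac k8\log k. \qedhere
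\]
\end{proof}

\section{Matching algorithms for a single bottleneck}
\label{sec:alg}

This section concerns the single-bottleneck relaxation, with an arbitrary node $s$ and an arbitrary initial distribution. Both algorithms begin by waiting $n-1$ rounds, after which $s$ holds every token. Indeed, while $s$ lacks a token, all holders of that token broadcast it, and connectivity gives it a new holder in each round.

Both analyses follow sets of nodes backward in time. A nonempty set $B\subseteq V\setminus\{s\}$ is \emph{shielded} in round $t$ if none of its nodes is adjacent to $s$ in $G_t$. In that case connectivity gives $B$ a neighbor outside $B\cup\{s\}$, and we let $\ext_t(B)$ be $B$ together with one such neighbor. If $B$ is not shielded, let $\ext_t(B)=B$. Two facts are immediate.
\begin{enumerate}
\item[(F1)] If a node of $\ext_t(B)$ holds a token at the start of round $t$, then a node of $B$ holds it at the end of that round.
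\item[(F2)] If $B$ is not shielded in round $t$, then a node of $B$ receives the token that $s$ broadcasts in that round.
\end{enumerate}

\subsection{A $k\log\log n+O(n)$ round offline algorithm}

Consider one token, held by $s$, and a sequence of $T$ graphs. A set of rounds is a \emph{cover} if broadcasts of the token by $s$ in just these rounds bring it to every node by the end of round $T$. We will give each token its own cover. The key step is that one well-timed broadcast, in an interval of linear length, reduces the number of nodes that must be reached to about its square root.

\begin{lemma}
\label{lem:sqrt}
Let $X\subseteq V\setminus\{s\}$, and let $I$ be an interval of $W\ge1$ rounds. In polynomial time one can find a round $t\in I$ and a set $Y\subseteq V\setminus\{s\}$ with
\[
|Y|^2\le 8n|X|/W
\]
such that the following holds. If all nodes of $Y$ hold the token at the start of $I$, and $s$ broadcasts it in round $t$, then all nodes of $X$ hold it at the end of $I$.
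\end{lemma}

\begin{proof}
Assume $X\ne\emptyset$, and write $I=\{a,\ldots,b\}$. For $t=b,b-1,\ldots,a-1$ we construct a family $\mathcal B_t$ of disjoint nonempty subsets of $V\setminus\{s\}$ with this property:
\begin{quote}
$(*)$ If every member of $\mathcal B_t$ contains a holder of the token at the end of round $t$, then all nodes of $X$ hold it at the end of round $b$.
\end{quote}
Let $\mathcal B_b$ consist of the singletons of $X$. To obtain $\mathcal B_{t-1}$, first replace each $B\in\mathcal B_t$ by $\ext_t(B)$; we regard this as the same member, possibly grown. Then, as long as two members intersect, discard both and create a new member consisting of one node of their intersection. The first operation preserves $(*)$ by (F1). The second preserves it because the new member is contained in both discarded ones. Each merge reduces the number of members, so fewer than $2|X|$ members are ever created, counting the initial ones.

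Choose $t\in I$ to minimize the number $y$ of members of $\mathcal B_t$ that are shielded in round $t$. Let $Y$ contain one node from each of these $y$ members. By (F2), a broadcast by $s$ in round $t$ reaches every other member. So $t$ and $Y$ have the required property by $(*)$.

It remains to bound $y$, which we may assume is positive. Call a member \emph{small} if it has at most $2n/y$ nodes. In every round of $I$ at least $y$ members are shielded. By disjointness, at most $y/2$ members are not small. So at least $y/2$ members are both small and shielded. A member grows whenever it is shielded, so it is small and shielded in at most $2n/y$ rounds. Counting pairs of a round and such a member gives
\[
W\cdot\frac y2\le 2|X|\cdot\frac{2n}{y},
\]
which is the stated bound.
\end{proof}

Repeating this step determines how many rounds guarantee a cover of a given fixed size. For sizes $1,2,3,\ldots$ the answer is of order $n^2,n^{4/3},n^{8/7},\ldots$

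\begin{theorem}
\label{thm:cover}
Let $h\ge1$. Every sequence of $T\ge32\,n^{1+1/(2^h-1)}+h$ connected graphs has a cover of size at most $h$, which can be found in polynomial time. For each fixed $h$ and all large $n$, there is a sequence of $\Omega(n^{1+1/(2^h-1)})$ trees with no such cover.
\end{theorem}

\begin{proof}
Let $x=n^{1/(2^h-1)}$ and $r_j=2^jx^{2^j-1}$. Take consecutive intervals $I_1,\ldots,I_h$, in this order, with $|I_j|=\lceil32nx/2^j\rceil$. Their total length is at most $32nx+h\le T$.

Set $X_h=V\setminus\{s\}$, so that $|X_h|<r_h$. For $j=h,\ldots,1$, apply Lemma~\ref{lem:sqrt} to $X_j$ and $I_j$, obtaining a round $t_j$ and a set $X_{j-1}$. If $|X_j|<r_j$, then
\[
|X_{j-1}|^2<\frac{8n\cdot2^jx^{2^j-1}}{32nx/2^j}=2^{2j-2}x^{2^j-2}=r_{j-1}^2 .
\]
Since $r_0=1$, the set $X_0$ is empty. If $s$ broadcasts in rounds $t_1,\ldots,t_h$, induction on $j$ shows that all nodes of $X_j$ hold the token at the end of $I_j$. These rounds therefore form a cover.

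For the second statement, use the network of Lemma~\ref{lem:size} with $\tau=1$,
\[
q=\left\lfloor\left(\frac{n-1}{8}\right)^{1/(2^h-1)}\right\rfloor,
\qquad
T=\left\lfloor\frac{(n-1)q}{2h}\right\rfloor .
\]
Then $|Q|\le n-1$, and Lemma~\ref{lem:miss} excludes a cover of size at most $h$.
\end{proof}

\begin{theorem}
\label{thm:offalg}
In the single-bottleneck relaxation, every offline instance of $k$-gossip has a schedule of at most $65n+k(\lceil\log\log n\rceil+1)$ rounds, computable in deterministic polynomial time.
\end{theorem}

\begin{proof}
Let $h=\lceil\log\log n\rceil+1$, so that $n^{1/(2^h-1)}\le2$. After $s$ has received all tokens, reserve the next $64n+kh$ rounds. We assign at most $h$ of these rounds to each token in turn.

When a token is considered, at least $64n+h$ reserved rounds are unassigned. Apply Theorem~\ref{thm:cover} to the graphs of these rounds, in their original order, and let $s$ broadcast the token in the rounds of the resulting cover. Nodes retain tokens through the omitted rounds, and nodes other than $s$ forward everything in every round. Hence the token reaches all nodes. No round is assigned twice.
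\end{proof}

\subsection{An $O(n\log k)$ round online algorithm}

After $s$ has received all tokens, the algorithm runs in phases. At the start of a phase, let $u_i$ be the number of nodes lacking token $i$, and let $M=\sum_iu_i$. If $M=0$, the algorithm stops. Otherwise $s$ broadcasts each token $i$ exactly $\lceil2nu_i/M\rceil$ times, in any order. A phase lasts at most $2n+k\le3n$ rounds.

\begin{lemma}
\label{lem:phase}
Whatever connected graphs occur during the phase, each node lacks fewer than $M/(2n)$ tokens at its end.
\end{lemma}

\begin{proof}
Let the phase consist of rounds $a,\ldots,b$, and fix $v\ne s$. Put $B_b=\{v\}$ and $B_{t-1}=\ext_t(B_t)$ for $t=b,\ldots,a$. Let $\beta=|B_{a-1}|$. The set $B_t$ is shielded in round $t$ for exactly $\beta-1$ values of $t$.

Suppose $v$ lacks token $i$ after the phase. By (F1), no node of $B_{a-1}$ held $i$ before the phase, so $u_i\ge\beta$. Thus $s$ broadcast $i$ in at least $2n\beta/M$ rounds. By (F2) and (F1), $B_t$ was shielded in each such round $t$. If $v$ lacks $\mu$ tokens, it follows that $\mu\cdot2n\beta/M\le\beta-1$, and so $\mu<M/(2n)$.
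\end{proof}

\begin{theorem}
\label{thm:onalg}
In the single-bottleneck relaxation with $2\le k\le n$, this deterministic centralized algorithm solves $k$-gossip within $n+3n\lceil\log k\rceil$ rounds, even against a strong adversary.
\end{theorem}

\begin{proof}
Initially $M\le nk$. Summing Lemma~\ref{lem:phase} over the nodes shows that each phase at least halves $M$. After $\lceil\log k\rceil-1$ phases we have $M\le2n$. By the same lemma, no node lacks a token after one more phase.
\end{proof}

When each node starts with one token, all choices of $s$ are equivalent. Theorems~\ref{thm:offline}, \ref{thm:weak}, \ref{thm:offalg}, and~\ref{thm:onalg} then give the following.

\begin{corollary}
Consider the single-bottleneck relaxation with one distinct token at each node. The worst-case number of rounds is $(1\pm o(1))\,n\log\log n$ offline. For centralized online algorithms it is $\Theta(n\log n)$, against either a weak or a strong adversary.
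\end{corollary}

\section{Conclusion and open questions}

Under local broadcast, token forwarding cannot match the linear running time of network coding, even with full knowledge of the future. All-to-all gossip needs $\Omega(n\log\log n)$ rounds offline and $\Omega(n\log n)$ rounds against a weak adversary. This excludes a linear answer to either question of~\cite{DPRS}, although it does not determine the exact complexity in the standard model.

Section~\ref{sec:alg} shows that an asymptotically larger lower bound for centralized all-to-all gossip must use the bandwidth limits of more than one node. Do $O(n+k\log\log n)$ rounds suffice offline when every node is limited? Our networks also rely on a node of high degree that must send the same token to all its neighbors. Is there a superlinear offline lower bound for graphs of bounded degree, or in the multiport model?

\end{document}
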